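# The Worst-Case Rate Penalty of Universal Rate-Distortion-Classification Representations with Pre-Trained Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen et al. [1] showed that, for a scalar Gaussian source with a jointly Gaussian label, one encoder serves the whole distortion-classification tradeoff with no rate penalty. Their theory measures classification by conditional entropy, whereas their image experiments use the cross-entropy of a pre-trained classifier. We determine the order of the worst-case penalty for the second criterion. Consider square-integrable sources in $\mathbb R^d$ under mean-squared error (MSE), fixed numbers of labels and classes, and continuous Bayes classifiers whose probabilities are at least $e^{-d}$. If each operating point is allowed $R\ge3$ nats and $d/R$ is large, the worst-case penalty is of order $\sqrt{Rd}$ for one classifier and $R^{1/3}d^{2/3}$ for two or more. Gaussian sources with binary labels attain both orders. The dependence on dimension disappears if all reconstructions, task-specific or universal, must have the source distribution. For $K$ continuous Bayes classifiers with at most $m$ classes and probabilities at least $e^{-B}$, the universal rate is then at most $(K+1)R+\frac{Km}{2}\log(9+4B)$, and the coefficient $K+1$ is optimal.

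## I. Introduction

Classical lossy compression judges a reconstruction by its distance from the source [2]. Later formulations also require it to look realistic [3] or to be useful for classification. Usefulness has been measured by the loss of a fixed classifier [4], [5] and by the conditional entropy of the label [6]. Each choice gives a tradeoff curve at every rate.

Zhang et al. [7] asked whether one encoder can serve a whole distortion-perception curve when only the decoder changes. Nguyen et al. [1] carried this question to the rate-distortion-classification (RDC) setting. They obtained zero rate penalty in the scalar Gaussian case and gave conditions for a small distortion penalty for general sources.

Subsequent work concerns particular source families. For Bernoulli sources, the universal RDC rate is bounded by linear programs [8]. In the perception problem for vector Gaussian sources, exact universality can fail [9], but approximate universality holds with constants independent of dimension [10]. Stiles and Wornell [11] study the regret of a fixed Gaussian training objective across rates, with unrestricted predictors. Fixed classifiers are studied at individual operating points in [12]. We know of no earlier worst-case bound on the universal rate for a fixed classifier.

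We show that the choice of criterion decides how far the guarantees of [1] can be extended. Suppose that each operating point is allowed rate $R$ and that there are $K$ labels. Under MSE and conditional entropy, an elementary argument bounds the universal rate by $(K+1)R$. Under cross-entropy, no bound in terms of $R$ and $K$ exists, even for a white Gaussian source and one binary Bayes classifier. For continuous Bayes classifiers with probabilities at least $e^{-d}$, we find the exact order of growth in the dimension $d$. A second classifier raises the exponent from $1/2$ to $2/3$, and further classifiers do not raise it again. Finally, perfect realism, the condition that motivates the Wasserstein regularizer in [1], restores a dimension-free bound.

Our upper bounds use several known ideas: Gaussian-noise refinement [13], grids on Pareto curves [14], and the information-theoretic form of stochastic localization [15], [16]. The result on realism rests on the concavity of entropic self-transport, due to Feydy et al. [17], applied to joint realism in the sense of [18]. That conditional distribution matching controls the loss of a fixed classifier was observed in [12].

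## II. Rate-Distortion-Classification Representations

All rates are mutual informations in nats. The source $X\in\mathbb R^d$ satisfies $\mathbb E\|X\|^2<\infty$, and each label $S_1,\dots,S_K$ takes at most $m$ values. Representations and reconstructions are generated from $X$ without access to the labels.

**Classifiers.** Throughout, the classifiers $c_k(s|x)$ are continuous in $x\in\mathbb R^d$ and satisfy
$$
\mathbb P(S_k=s\mid X)=c_k(s|X),\qquad c_k(s|x)\ge e^{-B}. \tag{1}
$$
Thus each classifier is optimal on uncompressed data.

**Constraints.** A reconstruction $\hat X\in\mathbb R^d$ *meets* the target $(D,\mathbf C)\in\mathbb R^{K+1}$ if
$$
\mathbb E\|X-\hat X\|^2\le D,\qquad \mathrm{CE}_k(\hat X):=\mathbb E[-\log c_k(S_k|\hat X)]\le C_k\quad(1\le k\le K).
$$

**Definition 1.** The set $\Omega(R)$ consists of the targets met by some $\hat X$ with $I(X;\hat X)\le R$. The RDC function is $R(D,\mathbf C)=\inf\{R:(D,\mathbf C)\in\Omega(R)\}$.

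Using the set $\{R(D,\mathbf C)\le R\}$ instead, as in [1], changes none of our bounds, because it lies between $\Omega(R)$ and $\Omega(R')$ for every $R'>R$.

## III. Gaussian Source

This section constructs the hard instances. Each level of classifier confidence will be cheapest to reach in its own block of coordinates, so different operating points need descriptions of different blocks.

**Parameters.** Fix $\kappa\in\{1,2\}$, an integer $\ell\ge1$, and $\sigma$ with $(\ell/d)^{1/(\kappa+1)}\le\sigma\le\sigma_0$, where $\sigma_0$ is a sufficiently small absolute constant. Put
$$
N=\lfloor10^{-3}/\sigma\rfloor,\quad \delta=\frac{\sigma}{100},\quad\gamma=\frac1{16N},\quad J=\{N+1,\dots,2N\}^\kappa .
$$
For $j\in J$ let $t_j=\gamma\sum_kj_k\in[\frac1{16},\frac14]$. These choices give
$$
N^\kappa\ell\le\sigma d,\qquad N^\kappa\sigma^2\le10^{-6},\qquad N\le10^{-3}\sqrt d. \tag{2}
$$

**Source.** Let $X=(U,V)$ with $U=(U_j)_{j\in J}$. The blocks $U_j\sim\mathcal N(0,\frac{\sigma^2}{\ell}I_\ell)$ and the remainder $V\sim\mathcal N(0,\frac1dI_{d-N^\kappa\ell})$ are independent. We split any $y\in\mathbb R^d$ in the same way as $(y_U,y_V)$.

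**Codewords.** For $j\in J$, $u\in\{\pm1\}^\ell$ and $w\in\{\pm1\}^\kappa$, define $y(j,u,w)$ as follows. Block $j$ equals $\sqrt{t_j/\ell}\,u$, the first $\kappa$ coordinates of $y_V$ equal $\delta w$, and all other coordinates vanish. Surround the codewords by disjoint closed balls of radius at most $\delta$. These balls avoid the set $\mathcal T=\{y:\|y_V\|^2>1/2\}$.

The bound $\mathbb P(\chi^2_n\le n-2\sqrt{nx})\le e^{-x}$ [19], with $3d/4\le n\le d$, gives $\mathbb P(X\notin\mathcal T)\le e^{-d/64}<e^{-4N}$. Hence, for each $k\le\kappa$, there is a smooth $g_k:\mathbb R^d\to[-1,1]$, compactly supported in $\mathcal T$, such that $g_k(X)=\operatorname{sign}V_k$ with probability at least $1-e^{-4N}$.

**Labels.** Set $c_k(\pm1|y)=(1\pm f_k(y))/2$, where:

- on $\mathcal T$, $f_k=(1-2e^{-4N})g_k$;
- on the ball around $y(j,u,w)$, $f_k=w_k\big(2\exp(-e^{-j_k})-1\big)\chi$, for a smooth bump $0\le\chi\le1$ supported in the ball and equal to $1$ at its center;
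- elsewhere, $f_k=0$.

Draw $S_k$ from $c_k(\cdot|X)$. The classifiers are smooth, and (1) holds with $B=4N\le d$.

**Theorem 1.** For this source, the set $\Theta_J$ of targets
$$
D_j=\mathbb E\|X\|^2+t_j-\sigma/3,\qquad C_{j,k}=(1+\delta)e^{-j_k}\qquad(j\in J)
$$
is contained in $\Omega((\ell+2)\log2)$.

*Proof.* See Appendix A.

## IV. Universal Representations

### A. Definitions

We use the universal rate of [1], [7], with a tolerance that lets us treat rate penalties and distortion penalties together.

**Definition 2.** For a set $\Theta$ of targets and $\varepsilon\ge0$, let $R_\varepsilon(\Theta)$ be the infimum of $I(X;Z)$ over representations $Z$ with the following property: for every $(D,\mathbf C)\in\Theta$, some decoder $p_{\hat X|Z}$ meets $(1+\varepsilon)(D,\mathbf C)$. The *rate penalty* is
$$
A(\Theta)=R_0(\Theta)-\sup_{(D,\mathbf C)\in\Theta}R(D,\mathbf C).
$$

With the convention $1/0=\infty$, write
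$$
\kappa=\min\{K,2\},\qquad M=\min\big\{(d/R)^{1/(\kappa+1)},\,1/\varepsilon\big\}.
$$

### B. Main Results

For the instances of Section III, sharing an encoder saves only a constant factor over sending all $N^\kappa$ task-specific descriptions.

**Theorem 2.** For the source of Section III and $\varepsilon\le\sigma/100$,
$$
R_\varepsilon(\Theta_J)\ge N^\kappa\ell/200. \tag{3}
$$
Consequently, there are absolute constants $a_1,M_0>0$ with the following property. Whenever $R\ge3$ and $M\ge M_0$, some nondegenerate Gaussian source in $\mathbb R^d$, with $K$ smooth binary classifiers satisfying (1) for $B=d$, has
$$
R_\varepsilon(\Omega(R))\ge a_1RM^\kappa .
$$
If $K=1$ and $\varepsilon=0$, the source can be taken white.

*Proof.* See Appendix B.

The next theorem gives the matching bound for general sources.

**Theorem 3.** Let $R\ge1$ and $L=K\big(R+m\log(2+Bd)\big)$. There is an absolute constant $a_2$ such that every square-integrable source with continuous classifiers satisfying (1) has
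$$
R_\varepsilon(\Omega(R))\le a_2(RM^\kappa+L). \tag{4}
$$
If the source is white Gaussian, then also $R_0(\Omega(R))\le a_2(\sqrt{Ld}+L)$.

*Proof.* See Appendix C.

Fix $K$ and $m\ge2$, and take $B=d$. Theorems 2 and 3 then give the following worst-case orders, with constants depending only on $K$ and $m$. The first two rows assume that $R\ge3$ and that $d/R$ exceeds an absolute constant. The last assumes $R\ge3+\log d$ and $M\ge M_0$.

| Worst case of | $K=1$ | $K\ge2$ |
|---|---|---|
| $A(\Omega(R))$, all sources | $\sqrt{Rd}$ | $R^{1/3}d^{2/3}$ |
| $A(\Omega(R))$, white Gaussian source | $\sqrt{Rd}$ | $\sqrt{Rd}$ |
| $R_\varepsilon(\Omega(R))$, all sources | $\min\{\sqrt{Rd},\,R/\varepsilon\}$ | $\min\{R^{1/3}d^{2/3},\,R/\varepsilon^2\}$ |

The lower bound in the second row for $K\ge2$ follows from the case $K=1$ by adding labels independent of $X$.

The codewords of Section III lie where the source has almost no mass. It is therefore natural to ask what happens under *perfect realism*, $p_{\hat X}=p_X$. Let $\Omega^{\rm re}$ and $R_0^{\rm re}$ be defined as before, with this constraint imposed on all reconstructions.

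**Theorem 4.** For every $R>0$ and every square-integrable source with continuous classifiers satisfying (1),
$$
R^{\rm re}_0(\Omega^{\rm re}(R))\le(K+1)R+\frac{Km}2\log(9+4B).
$$
Conversely, let $X\sim\mathcal N(0,I_d)$ with $d\ge K$. The supremum of the left side over continuous binary classifiers satisfying (1) with $B=\log3$ is at least $(K+1)R$.

*Proof.* See Appendix D.

For comparison, we record the elementary bound for the conditional-entropy criterion. There a decoder can store label information in the low-order digits of $\hat X$ at arbitrarily small cost in MSE.

**Theorem 5.** If $H(S_k|\hat X)$ replaces $\mathrm{CE}_k(\hat X)$ in the constraints of Section II, then $R_0(\Omega(R))\le(K+1)R$.

*Proof.* See Appendix E.

## V. Relation to Experimental Results

The MNIST experiments in [1] combine cross-entropy with a Wasserstein term and find a small distortion gap when the encoder is reused. The RDC experiments in [20] omit that term and find a substantial gap. Theorems 2 and 4 establish a similar contrast in the worst case.

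They do not predict the size of the gap on a given dataset. Our hard classifiers are built for the purpose, their cross-entropy targets are exponentially small in $N$, and our constants are far from optimized. Moreover, trained networks satisfy (1) and perfect realism only approximately.

## VI. Conclusion

The zero-penalty result of [1] has no constant-factor analogue for pre-trained classifiers in high dimension. For continuous Bayes classifiers with probabilities at least $e^{-d}$, fixed $K$ and $m$, $R\ge3$ and large $d/R$, the worst-case penalty has order $\sqrt{Rd}$ for one classifier and $R^{1/3}d^{2/3}$ for several. Under perfect realism, the worst-case universal rate is $(K+1)R$ up to an additive term depending only on $K$, $m$ and $B$. The transition between these regimes under approximate realism remains open.

## References

[1] N. Nguyen, T. Nguyen, T. Nguyen, and B. Bose, "Universal rate-distortion-classification representations for lossy compression," arXiv:2504.09025, 2025.

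[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. Wiley, 2006.

[3] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," ICML, 2019.

[4] D. Liu, H. Zhang, and Z. Xiong, "On the classification-distortion-perception tradeoff," NeurIPS, 2019.

[5] Y. Zhang, "A rate-distortion-classification approach for lossy image compression," *Digital Signal Processing*, vol. 141, 2023.

[6] Y. Wang, Y. Wu, S. Ma, and Y.-J. A. Zhang, "Lossy compression with data, perception, and classification constraints," IEEE ITW, 2024.

[7] G. Zhang, J. Qian, J. Chen, and A. Khisti, "Universal rate-distortion-perception representations for lossy compression," NeurIPS, 2021.

[8] N. Nguyen, T. Nguyen, and B. Bose, "Rate-distortion-classification representation theory for Bernoulli sources," arXiv:2601.11919, 2026.

[9] X. Qu, J. Chen, L. Yu, and X. Xu, "Rate-distortion-perception theory for the quadratic Wasserstein space," arXiv:2504.17236, 2025.

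[10] W. Wang, S. Shao, R. Li, J. Qian, J. Chen, and B. Xia, "Rate-distortion-perception tradeoff for vector Gaussian sources with limited common randomness: Exact characterization and approximate universality," arXiv:2611.04693, 2026.

[11] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493, 2026.

[12] S. Liyanaarachchi, S. Akkoc, S. Ulukus, and A. Yener, "The hidden perception constraint in task-aware compression," arXiv:2609.35684, 2026.

[13] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[14] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," FOCS, 2000.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

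[16] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[17] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," AISTATS, 2019.

[18] Y. Hamdi, A. B. Wagner, and D. Gündüz, "Rate-distortion-perception trade-off with strong realism constraints: Role of side information and common randomness," arXiv:2507.14825, 2025.

[19] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[20] N. Nguyen, "Universal representations for classification-enhanced lossy compression," arXiv:2504.13191, 2025.

[21] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

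## Appendix

We write $\operatorname{mmse}(F|Z)=\mathbb E\|F-\mathbb E[F|Z]\|^2$ and $\omega(u)=u-1+e^{-u}$. For $G\sim\mathcal N(0,\nu I_n)$, the Gaussian distortion-rate function [2] gives
$$
\mathbb E\|\mathbb E[G|Z]\|^2\le n\nu\big(1-e^{-2I(G;Z)/n}\big)\le2\nu I(G;Z). \tag{5}
$$

### A. Proof of Theorem 1

Let $\hat X=y\big(j,\operatorname{sign}U_j,(\operatorname{sign}V_k)_{k\le\kappa}\big)$, which takes at most $2^{\ell+2}$ values. We have $\|\hat X\|^2\le t_j+2\delta^2$ and
$$
2\mathbb E\langle X,\hat X\rangle\ge2\sigma\sqrt{2t_j/\pi}\ge0.39\sigma.
$$
Hence its MSE is at most $D_j$.

If $S_k=\operatorname{sign}V_k$, the classification loss is $e^{-j_k}$. The complementary event has probability at most $2e^{-4N}$, and the loss never exceeds $4N$. For small $\sigma_0$ we have $8Ne^{-2N}\le\delta$, so
$$
\mathrm{CE}_k(\hat X)\le e^{-j_k}+8Ne^{-4N}\le(1+\delta)e^{-j_k}.\qquad\blacksquare
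$$

### B. Proof of Theorem 2

Let $Z$ serve $\Theta_J$ with tolerance $\varepsilon\le\delta$. Write $\mu=\mathbb E[X|Z]=(\mu_U,\mu_V)$ and $\mu_U=(\mu_i)_{i\in J}$. Put $\lambda_k(y)=-\log\max_sc_k(s|y)$ and
$$
F_j(y)=\|y\|^2-2\langle\mu,y\rangle-t_j+\gamma\sum_{k\le\kappa}\big(e^{j_k}\lambda_k(y)-1\big).
$$
Let $\hat X$ be the decoder output for target $j$. Since $X-Z-\hat X$ is a Markov chain,
$$
\mathbb E\big[\|\hat X\|^2-2\langle\mu,\hat X\rangle\big]=\mathbb E\|X-\hat X\|^2-\mathbb E\|X\|^2.
$$
Also $\mathbb E\lambda_k(\hat X)\le\mathrm{CE}_k(\hat X)$, $D_j\le2$ and $\gamma\kappa\le1/8$. Therefore
$$
\mathbb EF_j(\hat X)\le-\sigma/3+\delta D_j+\gamma\kappa\big((1+\delta)^2-1\big)\le-0.3\sigma. \tag{6}
$$
We next bound $F_j(y)$ from below at every $y$.

**Case 1: $y$ lies in a ball with index $i$.** Then $y$ is within $3\delta$ of a vector of norm $\sqrt{t_i}\le1/2$ supported on block $i$. Thus $\|y\|^2\ge t_i-3\delta$ and $2\langle\mu,y\rangle\le\|\mu_i\|+6\delta\|\mu\|$. Since $\lambda_k(y)\ge e^{-i_k}$,
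$$
F_j(y)\ge\gamma\sum_k\omega(i_k-j_k)-\|\mu_i\|-3\delta-6\delta\|\mu\|.
$$
The function $\omega$ is convex, with $\omega(0)=0$ and $\omega(\pm1)>1/3$. Hence the sum is at least $\|i-j\|_1/3$.

**Case 2: $y\in\mathcal T$.** Use $\lambda_k\ge0$, $t_j+\gamma\kappa\le5/16$, and
$$
\|y\|^2-2\langle\mu,y\rangle\ge-\|\mu_U\|^2+\tfrac34\|y_V\|^2-4\|\mu_V\|^2.
$$
These give $F_j(y)\ge\frac1{16}-\|\mu_U\|^2-4\|\mu_V\|^2$.

**Case 3: all other $y$.** Here $\lambda_k(y)=\log2$, and $\gamma e^N\log2\ge3/8$ for small $\sigma_0$. So $F_j(y)\ge\frac1{16}-\|\mu\|^2$, and the bound of Case 2 holds again.

In all three cases,
$$
-F_j(y)\le\|\mu_j\|+4\|\mu_V\|^2+E_1+E_2+E_3,
$$
where
$$
E_1=\sum_{i\ne j}\Big(\|\mu_i\|-\frac\gamma3\|i-j\|_1\Big)_+,\quad E_2=\Big(\|\mu_U\|^2-\frac1{16}\Big)_+,\quad E_3=3\delta+6\delta\|\mu\|.
$$

For $x\ge0$ and $c>0$ we have $(x-c)_+\le x^4/c^3$. Moreover, $\mathbb E\|\mu_i\|^4\le\mathbb E\|U_i\|^4\le3\sigma^4$ and $\sum_{z\in\mathbb Z^\kappa\setminus\{0\}}\|z\|_1^{-3}<7$. Since $\sigma/\gamma\le0.016$,
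$$
\mathbb EE_1\le567\,\sigma^4/\gamma^3\le\delta.
$$
By Jensen's inequality and $\mathbb E\|U\|^2\le10^{-6}$,
$$
\mathbb EE_2\le\mathbb E\big(\|U\|^2-\tfrac1{16}\big)_+\le\sqrt{\operatorname{Var}\|U\|^2}=\sqrt{2N^\kappa\sigma^4/\ell}\le\delta.
$$
Finally, $\mathbb E\|\mu\|^2\le1+10^{-6}$ gives $\mathbb EE_3\le10\delta$. Together with (6), these bounds show that
$$
\mathbb E\|\mu_j\|+4\mathbb E\|\mu_V\|^2\ge\sigma/6\qquad\text{for every }j\in J. \tag{7}
$$

Let $\rho=I(X;Z)/(N^\kappa\ell)$. Applying (5) to $U$ and to $V$, and using (2), we obtain
$$
\frac1{|J|}\sum_j\mathbb E\|\mu_j\|^2\le2\sigma^2\rho,\qquad\mathbb E\|\mu_V\|^2\le2\sigma\rho.
$$
Averaging (7) over $j$ and applying the Cauchy-Schwarz inequality yields $\sqrt{2\rho}+8\rho\ge1/6$. Thus $\rho\ge1/200$, which proves (3).

For the second assertion, take $\ell=\lfloor R/2\rfloor\ge R/4$ and
$$
\sigma=\max\{(\ell/d)^{1/(\kappa+1)},100\varepsilon\}\le100/M.
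$$
With $M_0=100/\sigma_0$, the construction applies and $N\ge M/(2\cdot10^5)$. Since $(\ell+2)\log2\le R$, Theorem 1 gives $\Theta_J\subseteq\Omega(R)$, and (3) gives the claim. If $K>2$, add independent fair labels with constant classifiers and targets $\log2$. If $K=1$ and $\varepsilon=0$, then $\sigma^2/\ell=1/d$, so the source is white. $\blacksquare$

### C. Proof of Theorem 3

Put $\beta=2+B$, $e_0(x,y)=\|x-y\|^2$ and $\phi_0(x)=x$. For $k\ge1$ put
$$
e_k(x,y)=\mathrm{KL}\big(c_k(\cdot|x)\,\|\,c_k(\cdot|y)\big),\qquad\phi_k(x)=\big(\sqrt{c_k(s|x)}\big)_s.
$$
Let $v_k(Y)=\mathbb Ee_k(X,Y)$. By (1), $\mathrm{CE}_k(Y)=H(S_k|X)+v_k(Y)$.

Call $Y$ a *competitor* if $I(X;Y)\le R$ and $v_0(Y)<\infty$. Let $v_k^*$ be the infimum of $v_k$ over competitors.

The laws of $(X,Y)$ with $I(X;Y)\le R$ and $v_0(Y)\le D$ form a tight set. This set is weakly closed, because both functionals are lower semicontinuous. For $k\ge1$, $e_k$ is bounded and continuous. Hence every $v_k$ attains its minimum on the set whenever it is nonempty. In particular, some competitor $Y_0$ attains $v_0^*$.

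If $v_0^*=0$, then $Z=X$ has rate at most $R$, and all upper bounds in Theorems 3–5 are immediate. We therefore assume $v_0^*>0$. Unless stated otherwise, separate descriptions are generated conditionally independently given $X$, so their rates are subadditive.

**Lemma 1.** For $k\ge1$, we have $\|\phi_k(x)-\phi_k(y)\|^2\le e_k(x,y)$ and
$$
\sqrt{e_k(x,y)}\le\sqrt{e_k(x',y)}+\sqrt\beta\,\|\phi_k(x)-\phi_k(x')\|. \tag{8}
$$
In particular, $e_k(x,y)\le\beta\|\phi_k(x)-\phi_k(y)\|^2$.

*Proof.* The first claim is the usual Hellinger bound on relative entropy.

For (8), first note that $\omega(u)\ge u^2/(2+u_+)$. For $u\le0$ this follows from Taylor's theorem. For $u\ge0$, the function $(2+u)\omega(u)-u^2$ vanishes at $0$ and has derivative $1-(1+u)e^{-u}\ge0$.

Relative entropy is a sum of terms $\psi(p,q)=p\log(p/q)-p+q=p\,\omega(u)$, where $u=\log(p/q)\le B$. For $p\ne q$,
$$
\big|\partial\sqrt\psi/\partial\sqrt p\big|=|u|/\sqrt{\omega(u)}\le\sqrt\beta.
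$$
So each $\sqrt\psi$ is $\sqrt\beta$-Lipschitz in $\sqrt p$, and the Euclidean triangle inequality gives (8). The last claim is the case $x'=y$. $\square$

**Lemma 2.** For every $\alpha>0$ there is a description $W_\alpha$ with $\operatorname{mmse}(\phi_k(X)|W_\alpha)\le\alpha v_k^*$ for all $k\ge1$ and
$$
I(X;W_\alpha)\le\Lambda(\alpha):=K\Big(R+\frac m2\log(1+1/\alpha)\Big).
$$
There is also a description $G_0$ with $\mathbb E\|X-G_0\|^2=v_0^*/4$ and $I(X;G_0)\le R+d$.

*Proof.* Suppose $v_k^*>0$. Let $G_k$ be $\phi_k(X)$ plus white Gaussian noise of total variance $\alpha v_k^*$, and let $n$ be its dimension. For any competitor $Y$, apply the Gaussian maximum-entropy bound to $G_k-\phi_k(Y)$. With Lemma 1 this gives
$$
I(X;G_k)\le I(X;Y)+I(X;G_k|Y)\le R+\frac n2\log\Big(1+\frac{v_k(Y)}{\alpha v_k^*}\Big).
$$
Now take the infimum over $Y$.

If $v_k^*=0$, let $G_k=\phi_k(X)$. There are competitors with $\phi_k(Y_i)\to\phi_k(X)$ in $L^2$, so lower semicontinuity gives $I(X;G_k)=I(G_k;G_k)\le R$.

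Set $W_\alpha=(G_1,\dots,G_K)$. For $G_0$, use $\alpha=1/4$ and $\frac12\log5<1$. $\square$

A *posterior sample* given $Z$ is a fresh draw $X'$ from $p_{X|Z}$. It has the law of $X$, and $\mathbb E\|\phi_k(X)-\phi_k(X')\|^2=2\operatorname{mmse}(\phi_k(X)|Z)$.

**Repair step.** Suppose $Z$ contains $W_\alpha$ with $\alpha\le1/(4\beta)$. By Lemmas 1 and 2, a posterior sample given $(Z,G_0)$ has $v_k\le v_k^*/2$ for every $k\ge0$. Append to $Z$ an independent coin of bias $p$ and, on heads, the description $G_0$. This adds at most $p(R+d)$ to the rate. Using the posterior sample on heads turns the losses $v_k$ of any decoder into at most
$$
(1-p)v_k+pv_k^*/2. \tag{9}
$$

For $0<\tau\le1/2$, call such a $Z$ *$\tau$-good* if, for every competitor $Y$, some decoder output $Y'$ satisfies $v_k(Y')\le(1+\tau)v_k(Y)$ for all $k\ge0$. Taking $p=2\tau$ in (9), and noting that $(1-2\tau)(1+\tau)+\tau\le1$, we see that a $\tau$-good $Z$ gives
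$$
R_\tau(\Omega(R))\le I(X;Z),\qquad R_0(\Omega(R))\le I(X;Z)+2\tau(R+d). \tag{10}
$$

**One classifier.** For $1\le i\le n=\lceil1/\tau\rceil$, let $Y_i$ minimize $v_1$ among competitors with $v_0\le(1+i\tau)v_0^*$. Take $Z=(W_{1/(4\beta)},Y_0,\dots,Y_n)$.

If $v_0(Y)\le2v_0^*$, output $Y_i$ for the least $i\ge1$ whose constraint $Y$ satisfies. Then $v_1(Y_i)\le v_1(Y)$ and $v_0(Y_i)\le v_0(Y)+\tau v_0^*$. Otherwise output a posterior sample, which has $v_0\le2v_0^*$ and $v_1\le v_1^*$. Thus $Z$ is $\tau$-good, with
$$
I(X;Z)\le R/\tau+2R+\Lambda(1/(4\beta)). \tag{11}
$$

**Any number of classifiers.** Here the decoder simulates the competitor, whose description is never sent.

**Lemma 3.** Let $Z$ contain $W_\alpha$ with $\alpha\le\tau^2/(32\beta)$. Let $Y$ be a competitor such that
$$
\Delta:=\operatorname{mmse}(X|Z)-\operatorname{mmse}(X|Z,Y)\le\tau^2v_0^*/16.
$$
Then a fresh draw $Y'$ from $p_{Y|Z}$ satisfies $v_k(Y')\le(1+\tau)v_k(Y)$ for all $k\ge0$.

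*Proof.* Draw $(X',Y')$ afresh from $p_{X,Y|Z}$, so that it has the law of $(X,Y)$. For $k\ge1$, (8) and Minkowski's inequality give
$$
\sqrt{v_k(Y')}\le\sqrt{v_k(Y)}+\sqrt{2\beta\alpha v_k^*}\le(1+\tau/4)\sqrt{v_k(Y)}.
$$
For $k=0$, let $\mu=\mathbb E[X|Z]$ and $\nu=\mathbb E[X|Z,Y]$. Then $\Delta=\mathbb E\|\nu-\mu\|^2$ and $\mathbb E\|Y-\nu\|^2\le v_0(Y)$. Also $\mathbb E\langle X,Y\rangle=\mathbb E\langle\nu,Y\rangle$ and $\mathbb E\langle X,Y'\rangle=\mathbb E\langle\mu,Y\rangle$. Since $\nu-\mu$ is orthogonal to $\mu$,
$$
v_0(Y')-v_0(Y)=2\mathbb E\langle\nu-\mu,Y-\mu\rangle\le2\sqrt{\Delta v_0(Y)}+2\Delta\le\tau v_0(Y).\quad\square
$$

Let $Q=(W_{\tau^2/(32\beta)},Y_0)$ and $X_t=\sqrt t\,X+\mathsf N$, where $\mathsf N$ is independent standard Gaussian noise. Take $Z=(Q,X_T)$ with $T=32R/(\tau^2v_0^*)$. The I-MMSE identity [21] states that
$$
I(X;X_T|Q)=\frac12\int_0^T\operatorname{mmse}(X|Q,X_t)\,dt,
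$$
and likewise with $(Q,Y)$ in place of $Q$. The integrand is at most $v_0^*$, so
$$
I(X;Z)\le16R/\tau^2+R+\Lambda(\tau^2/(32\beta)). \tag{12}
$$

Given a competitor $Y$, let $\Delta(t)$ be the quantity of Lemma 3 for the representation $(Q,X_t)$. Subtracting the two identities gives
$$
\frac12\int_0^T\Delta(t)\,dt=I(Y;X_T|Q)\le I(X;Y)\le R.
$$
Hence $\Delta(t)\le2R/T=\tau^2v_0^*/16$ for some $t\le T$. The decoder can produce an observation distributed as $X_t$ by rescaling $X_T$ and adding noise. By Lemma 3, $Z$ is $\tau$-good.

**Choice of $\tau$.** Let $\tau=\min\{1/2,1/M\}$. Since $M\le\sqrt d$, the bound (11) for $K=1$ and the bound (12) for $K\ge2$ are $O(RM^\kappa+L)$. If $\tau\le\varepsilon$, the first inequality in (10) proves (4). Otherwise $M^{\kappa+1}=d/R$, so $2\tau(R+d)\le R+2RM^\kappa$, and the second inequality proves (4).

**White Gaussian source.** After translating and scaling, $X\sim\mathcal N(0,I_d)$ and $v_0^*=de^{-2R/d}$. Let $Z=W_\alpha$ with $\alpha=1/(32\beta d)$. Put $L'=R+\Lambda(\alpha)=O(L)$ and $\tau=8\sqrt{L'/d}$. By (5), every competitor has
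$$
\Delta\le\mathbb E\|\mathbb E[X|Z,Y]\|^2\le2L'.
$$
If $\tau\le1/2$, then $v_0^*\ge d/2$ and Lemma 3 applies. Now (10) gives the bound $O(\sqrt{Ld}+L)$. If $\tau>1/2$, then $d=O(L)$, and (4) gives $O(L)$ because $RM^\kappa\le R+d$. $\blacksquare$

### D. Proof of Theorem 4

The main step shows that shared side information pays for the requirement that the reconstruction be consistent with it. This is a form of the concavity found in [17], and we include a proof.

**Lemma 4.** Let $\bar X$ and $\bar Y$ have the same law on a finite subset of $\mathbb R^d$, and let $W$ be jointly distributed with $\bar X$. For every $\eta>0$ there is $\bar Y'$ such that $(\bar Y',W)$ has the law of $(\bar X,W)$ and
$$
I(\bar X;\bar Y'|W)\le I(\bar X;\bar Y)+\eta,\qquad\mathbb E\|\bar X-\bar Y'\|^2\le\mathbb E\|\bar X-\bar Y\|^2+\eta.
$$

*Proof.* The pairs of rate and distortion bounds that such $\bar Y'$ can meet form a convex, upward closed subset of $[0,\infty)^2$. By separation, it suffices to find for each $\lambda>0$ a $\bar Y'$ with
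$$
I(\bar X;\bar Y'|W)+\lambda\mathbb E\|\bar X-\bar Y'\|^2\le I(\bar X;\bar Y)+\lambda\mathbb E\|\bar X-\bar Y\|^2. \tag{13}
$$

The matrix $\Gamma(x,y)=e^{-\lambda\|x-y\|^2}$ is positive semidefinite, with positive entries and unit diagonal. For a probability vector $p$, maximize the strictly concave function $2\sum_xp(x)\log\xi(x)-\xi^{\mathsf T}\Gamma\xi$ over vectors that are positive on the support of $p$ and zero elsewhere. The maximizer $\xi_p$ exists and is the unique nonnegative solution of
$$
\xi(x)(\Gamma\xi)(x)=p(x)\quad\text{for all }x.
$$
Its entries are at most $1$, so uniqueness makes it continuous in $p$.

The matrix $\xi_p(x)\Gamma(x,y)\xi_p(y)$ is a coupling of $p$ with itself. In particular, $\xi_p^{\mathsf T}\Gamma\xi_p=1$. The mutual information of this coupling plus $\lambda$ times its MSE equals $2\sum p\log(\xi_p/p)$.

Given $W$, use this coupling for the conditional law $p_W$ of $\bar X$. Put $\bar p=\mathbb Ep_W$ and $\bar\xi=\mathbb E\xi_{p_W}$. By the log-sum inequality, the left side of (13) is at most $2\sum\bar p\log(\bar\xi/\bar p)$. If $\pi$ is the law of $(\bar X,\bar Y)$, the right side of (13) minus this quantity equals
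$$
\sum_{x,y}\pi(x,y)\log\frac{\pi(x,y)}{\bar\xi(x)\Gamma(x,y)\bar\xi(y)}.
$$
This is nonnegative, since convexity of the quadratic form gives $\bar\xi^{\mathsf T}\Gamma\bar\xi\le1$. $\square$

**Upper bound.** Let $D^{\rm re}\ge v_0^*>0$ be the infimum of $v_0$ over competitors with the law of $X$. Choose such a $Y$ with $v_0(Y)\le D^{\rm re}+\eta$, and a finite quantizer $q$ with $\mathbb E\|X-q(X)\|^2\le\eta$. Apply Lemma 4 to $\bar X=q(X)$, $\bar Y=q(Y)$ and $W=W_{1/(4\beta)}$.

Generate $\bar Y'$ from $(\bar X,W)$ and let $Z=(W,\bar Y')$. Then
$$
I(X;Z)=I(X;W)+I(\bar X;\bar Y'|W)\le\Lambda(1/(4\beta))+R+\eta.
$$
The decoder draws $Y'$ from $p_{X|\bar X,W}(\cdot|\bar Y',W)$, so $(Y',\bar Y',W)$ has the law of $(X,\bar X,W)$. By the triangle inequality in $L^2$, $v_0(Y')\le D^{\rm re}+o(1)$ as $\eta\to0$.

For $k\ge1$, both $\phi_k(X)$ and $\phi_k(Y')$ are at mean-square distance $\operatorname{mmse}(\phi_k(X)|W)$ from $\mathbb E[\phi_k(X)|W]$. Lemma 1 therefore gives
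$$
v_k(Y')\le4\beta\operatorname{mmse}(\phi_k(X)|W)\le v_k^*.
$$
The repair step (9), with $p=o(1)$, lowers the MSE to at most $D^{\rm re}$ and preserves both realism and these bounds. The resulting decoder meets every target in $\Omega^{\rm re}(R)$. Letting $\eta\to0$ proves the upper bound, since $1+4\beta=9+4B$.

**Lower bound.** Let $\Phi$ be the standard normal distribution function and $n$ a positive integer. For $k\le K$ put
$$
\theta_k(x)=\operatorname{dist}(n\Phi(x_k),2\mathbb Z),\qquad c_k(1|x)=\frac{1+\theta_k(x)}3.
$$
Let $Q$ consist of $\lfloor n\Phi(X_k)\rfloor$ for $k\le K$, together with the remaining coordinates of $X$. Each $\theta_k(X)$ is uniform on $[0,1]$, and $Q,\theta_1(X),\dots,\theta_K(X)$ are independent. Hence
$$
I(X;Z)\ge I(Q;Z)+\sum_kI(\theta_k(X);Z). \tag{14}
$$

Let $g(r)$ be the infimum of the expected relative entropy between Bernoulli laws with parameters $(1+\theta)/3$ and $(1+\theta')/3$, over couplings of two uniform variables with $I(\theta;\theta')\le r$. Let $h(r)$ be the infimum of the MSE over self-couplings of $X$ with mutual information at most $r$. Neither function depends on $n$. Both are convex and tend to zero, and both are positive by the Shannon lower bound and, for $g$, Pinsker's inequality. Hence both are strictly decreasing.

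Suppose $Z$ serves $\Omega^{\rm re}(R)$. Every coupling in the definition of $g(R)$ yields a realistic competitor: draw $\theta'$ from $\theta_k(X)$, then sample the source conditioned on $\theta_k=\theta'$. Thus $Z$ has realistic decoders with $v_k\le g(R)+\eta$ for every $\eta>0$. By data processing, $g(I(\theta_k(X);Z))\le g(R)$, so $I(\theta_k(X);Z)\ge R$.

Similarly, $Z$ has realistic decoders with MSE at most $h(R)+\eta$. Compare their outputs with a posterior sample given $Q$. Data processing and the triangle inequality give
$$
\sqrt{h(I(Q;Z))}\le\sqrt{h(R)}+\sqrt{2\operatorname{mmse}(X|Q)}.
$$
The last term vanishes as $n\to\infty$, so $I(Q;Z)\ge R-o(1)$ uniformly in $Z$. Substituting in (14) completes the proof. $\blacksquare$

### E. Proof of Theorem 5

Let $P_k$ be a random probability vector minimizing $\mathbb E\,\mathrm{KL}(c_k(\cdot|X)\|P_k)$ subject to $I(X;P_k)\le R$. It exists by compactness and lower semicontinuity. For any competitor $Y$, the vector $p_{S_k|Y}$ is feasible in this problem, so
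$$
H(S_k|P_k)\le\mathbb E[-\log P_k(S_k)]\le H(S_k|Y).
$$

Send $(Y_0,P_1,\dots,P_K)$ and, with probability $p>0$, also $G_0$. The rate is at most $(K+1)R+p(R+d)$. Using $G_0$ when it is available and $Y_0$ otherwise gives an estimate with MSE strictly below $v_0^*$.

Round this estimate to the grid $\eta\mathbb Z^d$. To its first coordinate, add the image of $(P_1,\dots,P_K)$ under a Borel injection into $[0,\eta)$. For small $\eta$, the result $\hat X$ has MSE at most $v_0^*$ and determines every $P_k$. It therefore meets all targets in $\Omega(R)$. Letting $p\to0$ proves the theorem. $\blacksquare$
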